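\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Sharp mixing times and cutoff for the swap chain\\ on Bernoulli variables with a fixed sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of $N$ independent Bernoulli variables, given that their sum equals $I$, can be sampled by a Metropolis chain that swaps a zero and a one. Heng, Jacob and Ju bounded its mixing time by order $N\log N$, when $I$ is proportional to $N$ and most success probabilities stay away from $0$ and $1$. We determine the mixing time up to universal constants, for every $I$ and every vector of probabilities. Under a weaker form of their conditions we also prove that the chain has a cutoff, and we locate it. For independent uniform probabilities, the mixing time is asymptotic to $(3/8)N\log N$ if $I=N/2$, and is of order $N/\log N$ if $I$ is fixed. The proofs combine a weighted path coupling with an entropy comparison to product measures.
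\end{abstract}

\section{The swap chain for conditional Bernoulli sampling}

\subsection{Problem statement}

Let $p\in(0,1)^N$, with odds $w_i=p_i/(1-p_i)$. For $m\in[0,1]^N$, write $\nu_m$ for the law of independent Bernoulli variables with means $m_i$. The conditional Bernoulli distribution is $\pi=\nu_p(\cdot\mid\X)$, where $\X=\{x\in\{0,1\}^N:\sum_ix_i=I\}$. We identify $x$ with the subset $\{i:x_i=1\}$ of $[N]=\{1,\ldots,N\}$. Throughout, $N\geq3$ and $1\leq I\leq N/2$; larger sums follow by complementation.

The swap chain \citep{cdl} draws $i\in x$ and $j\notin x$ uniformly, and replaces $i$ by $j$ with probability
\[
q_{ij}=\min(1,w_j/w_i).
\]
There are $M=I(N-I)$ possible proposals, and the kernel $P$ is reversible for $\pi$. Set
\[
d_x(t)=\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}},\qquad
\tmix(\epsilon)=\min\{t:\max_xd_x(t)\leq\epsilon\},\qquad \tmix=\tmix(1/4).
\]

\citet{hjj} proved that $\tmix(\epsilon)=O(N\log(N/\epsilon))$ if $I\geq\xi N$ and at most $\zeta N$ odds fall outside a fixed interval $(l,r)$, where $0<l<r<\infty$ and $\zeta<\xi$. They left the regime of small $I$ open, and noted that their bound gives neither accurate constants nor the exact dependence on $p$ and $I$. This article addresses all three points. Theorem \ref{thm:order} gives matching upper and lower bounds with no assumption on $p$ or $I$. Theorem \ref{thm:cutoff} shows that, in a regime containing theirs, $\tmix(\epsilon)$ does not depend on $\epsilon$ to leading order, a property known as cutoff. Theorem \ref{thm:constant} gives the leading constant for random probabilities.

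\subsection{Approach and related works}

With equal odds the chain is the Bernoulli--Laplace model, whose cutoff is due to \citet{ds}; see \citet{ll} for general $I$. With odds confined to a fixed interval, spectral gap and entropy estimates for related exchange dynamics appear in \citet{caputo} and \citet{cdp}. With arbitrary odds, \citet{gr} obtained the bound $IN\log(I/\epsilon)$ for a slightly lazier version of $P$. Entropy inequalities for classes of measures that contain $\pi$ were proved by \citet{hs} and, for the down-up walk, by \citet{cgm}. These results do not determine how the mixing time of $P$ varies with the odds, and we know of no earlier cutoff theorem for $P$ with general odds.

Our upper bound uses path coupling \citep{bd}. The coupling, up to one adjustment, and the idea of separating favorable from unfavorable pairs are those of \citet{hjj}. We add weights on pairs, which make the argument sharp for all odds.

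For cutoff, we compare the law of the chain with a moving product measure. This is the relative entropy method of \citet{yau}, in the form developed by \citet{jm}. It has been used to prove cutoff by \citet{gjmm} for exclusion with reservoirs, and by \citet{cp} for transpositions on Dyck paths. Like the latter, we finish with a decay of entropy, which we obtain from the theorem of \citet{cms}. See also \citet{kbm} for a cutoff proof organized around a fluid limit. The particular difficulty here is that the odds may be arbitrarily small or large.

\section{Couplings of adjacent states}

\subsection{Normalization and general strategy}

Multiplying all odds by the same number changes neither $\pi$ nor $P$. As in \citet{hajek}, we use this freedom, together with a relabeling, to arrange that
\begin{equation}\label{eq:norm}
\sum_ip_i=I,\qquad p_1\geq p_2\geq\cdots\geq p_N.
\end{equation}
From now on $p$ is normalized in this way, and the original probabilities are called \emph{raw}. Define
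\[
v_i=p_i(1-p_i),\qquad V=\Big\lceil\sum_iv_i\Big\rceil\in\{1,\ldots,I\}.
\]
The \emph{rate} of a one-step event is $M$ times its probability, and $L=M(P-\mathrm{Id})$. We will use the inequality $q_{ij}q_{jk}\leq q_{ik}$.

Two states are \emph{adjacent} if they differ by one swap. Below we define a coupled kernel $\widehat P$ under which adjacent states either stay adjacent or meet, and equal states stay equal. Write $\widehat L=M(\widehat P-\mathrm{Id})$. A path $z_0,\ldots,z_r$ of equal or adjacent states is updated by moving $z_0$, and then moving each $z_i$ according to $\widehat P$ given the move of $z_{i-1}$. Each state then follows $P$, and each consecutive pair follows $\widehat P$. The endpoints agree once all consecutive pairs have met.

\subsection{Moves of an adjacent pair}\label{sec:moves}

Write an adjacent pair as $x=A_1\cup\{b\}$ and $\tilde x=A_1\cup\{a\}$ with $b<a$, and call $x$ the \emph{upper} state. Let $A_0=[N]\setminus(x\cup\tilde x)$. Match the proposals of the two chains through the transposition of $a$ and $b$, and use a common uniform variable for acceptance. The possible moves are as follows.
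\begin{enumerate}
\item[(i)] For $i\in A_1$ and $j\in A_0$, both chains replace $i$ by $j$ at rate $q_{ij}$.
\item[(ii)] For $j\in A_0$, the chains meet at rate $q_{bj}$. At rate $q_{aj}-q_{bj}$ only $\tilde x$ moves, and $j$ takes over the role of $a$.
\item[(iii)] For $i\in A_1$, the chains meet at rate $q_{ia}$. At rate $q_{ib}-q_{ia}$ only $\tilde x$ moves, and $i$ takes over the role of $b$.
\item[(iv)] The first chain moves to $\tilde x$ at rate $q_{ba}$, and the second moves to $x$ at rate $1$.
\end{enumerate}
The one-sided moves in (ii) and (iii) have positive rate only if $j>b$ and $i<a$, respectively. Hence they do not change which chain is in the upper state.

We make one adjustment. On the event that both new states lie in $\{x,\tilde x\}$, we couple their two conditional laws maximally. This defines $\widehat P$. Its meeting rate $\kappa=\kappa(x,\tilde x)$ satisfies
\begin{equation}\label{eq:kappa}
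\kappa\geq\max(1,\kappa_0),\qquad\text{where}\quad \kappa_0=\sum_{j\in A_0}q_{bj}+\sum_{i\in A_1}q_{ia};
\end{equation}
see Appendix \ref{app:prelim}.

\subsection{Obstacles}

A uniform lower bound on $\kappa$ cannot give sharp results, for three reasons. First, $\kappa$ can be atypically small because of the common part $A_1$. If half of the $p_i$ equal $1-\eta$ and the others equal a small $\eta$, then $\kappa$ is of order $1+N\eta^2$ when $x=[I]$, whereas the relevant rate turns out to be $V\asymp1+N\eta$. Second, when $I$ is small, a few discrepancies can survive much longer than the rest. Third, even with equal odds and $I=N/2$, path coupling overestimates the mixing time by a factor of two.

\section{Proposed analysis}

\subsection{Weighting favorable and unfavorable pairs}

Call the indices in $H=\{i:p_i>1/2\}$ \emph{heavy} and the others \emph{light}. An adjacent pair is \emph{unfavorable} if $b$ is heavy and $a$ is light, and \emph{favorable} otherwise. Favorable pairs meet at a rate of order at least $V$. Unfavorable pairs stop being so at rate at least $W(x)=|x\triangle H|$, and $W$ drifts upwards when it is much smaller than $V$. One bounded weight accounts for all three effects.

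\begin{proposition}\label{prop:weight}
Let $c_0=2^{-10}$. There is a symmetric function $\psi$, vanishing on equal pairs and taking values in $[1,2]$ on adjacent pairs, such that $\widehat L\psi\leq-c_0(\kappa+V)\psi$. In particular, an adjacent pair has not met after $t$ steps with probability at most $2e^{-c_0Vt/M}$.
\end{proposition}

A second weight, which depends on time, records the position of the discrepancy $b$.

\begin{proposition}\label{prop:refined}
There are a universal constant $c_1>0$ and an integer $K\in[V/5,V]$ such that an adjacent pair with discrepancies $b<a$ has not met after $t$ steps with probability at most
\[
\frac2K\sum_{j=1}^K\exp\Big(-\frac{c_1Vt}{M\,p_{\min(j,b)}}\Big).
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:coupling}.

\subsection{Order of the mixing time}

\begin{theorem}\label{thm:order}
There are universal constants $c,C>0$ such that, for all $N\geq3$, all $1\leq I\leq N/2$ and all $p$ normalized as in \eqref{eq:norm},
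\[
c\,\frac{I(N-I)}{V}\max_{1\leq k\leq V}p_k\log(1+k)\;\leq\;\tmix\;\leq\;C\,\frac{I(N-I)}{V}\max_{1\leq k\leq V}p_k\log(1+k).
\]
Moreover, $\tmix(\epsilon)\leq C(M/V)\max_{k\leq V}p_k\log(k/\epsilon)$ for all $\epsilon\in(0,1/4]$.
\end{theorem}

The proof is in Appendix \ref{app:order}. One consequence is that the largest value of $\tmix$ over all odds is of order $IN$, with no logarithm. Another concerns $I\geq\xi N$. There $p_{\lceil V/2\rceil}\geq\xi/2$, because $I\leq k-1+Np_k$ for all $k$. Hence, with constants depending on $\xi$,
\begin{equation}\label{eq:dense}
\tmix\asymp N^2\,\frac{\log(1+V)}{V}.
\end{equation}
The theorem also covers the whole range of $I$ in the example simulated by \citet{hjj}.

\begin{corollary}\label{cor:small}
Let the raw probabilities be independent Uniform$(0,1)$, and let $\eta>0$. For large $N$, with probability at least $1-\eta$,
\[
\tmix\asymp N\log\Big(1+\frac{I}{\log(N/I)}\Big)\qquad\text{for all }1\leq I\leq N/2,
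\]
with constants depending only on $\eta$.
\end{corollary}

The order is thus $N/\log N$ for fixed $I$, which confirms the sublinear growth suggested by their simulations. It is $N$ for $I\asymp\log N$, and $N\log N$ when $I$ is a power of $N$.

\subsection{Mean-field recursion and cutoff}

By \eqref{eq:dense}, when $I$ is proportional to $N$ the following condition is necessary and sufficient for mixing in $O(N\log N)$ steps.

\begin{assumption}\label{ass}
(Non-degenerate variance.) For a constant $\delta>0$, we have $\sum_iv_i\geq\delta N$.
\end{assumption}

The conditions of \citet{hjj} imply it. Indeed, let $\theta$ be the factor that normalizes the odds. Their conditions give $\xi\leq\zeta+\theta r$ and $1/2\leq\zeta+1/(\theta l)$. So at least $(1-\zeta)N$ normalized odds lie in a fixed compact subset of $(0,\infty)$.

If the coordinates of the chain were independent, one step would transform their means by the map
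\[
\Phi(m)_j=m_j+\frac1M\sum_{i}\big[q_{ij}m_i(1-m_j)-q_{ji}m_j(1-m_i)\big],
\]
which fixes $p$. The next result shows that this is close to the truth, however extreme the odds.

\begin{proposition}\label{prop:product}
Under Assumption \ref{ass} there are $C$ and $N_0$, depending only on $\delta$, with the following property. For $N\geq N_0$, $x\in\X$ and $t\geq0$, the mean $m(t)$ of $P^t(x,\cdot)$ satisfies
\[
\|m(t)-\Phi^t(x)\|_1\leq Ct/N,\qquad \KL\big(P^t(x,\cdot)\,|\,\nu_{m(t)}\big)\leq C(\log N+t/N).
\]
\end{proposition}

Convergence can therefore be read from the deterministic sequence $\Phi^t(x)$. Define
\[
\Delta(m)=\sum_i\Big[(\sqrt{m_i}-\sqrt{p_i})^2+(\sqrt{1-m_i}-\sqrt{1-p_i})^2\Big],\qquad
T(x)=\min\{t:\Delta(\Phi^t(x))\leq\log^2N\}.
\]

\begin{theorem}\label{thm:cutoff}
Under Assumption \ref{ass} there are $C$ and $N_0$, depending only on $\delta$, such that for $N\geq N_0$ and every $x\in\X$,
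\[
d_x(t)\geq1-\frac C{\log N}\ \text{ for }t<T(x),\qquad
d_x(t)\leq\frac1{\log N}\ \text{ for }t\geq T(x)+CN\log\log N.
\]
Moreover, $T=\max_xT(x)$ is of order $N\log N$. Hence the chain has a cutoff: $\tmix(\epsilon)=T+O(N\log\log N)$ for every fixed $\epsilon\in(0,1)$.
\end{theorem}

Proposition \ref{prop:product} and Theorem \ref{thm:cutoff} are proved in Appendix \ref{app:cutoff}.

\subsection{Leading constant}

Suppose that the raw probabilities are independent copies of a variable $p^\circ\in(0,1)$, and that $I/N\to\rho\in(0,1/2]$. Choose $\theta>0$ so that $\theta p^\circ/(1-p^\circ+\theta p^\circ)$ has mean $\rho$, and let $u$ be the quantile function of this variable. Put $G(s,s')=\min\{u(s),u(s')\}-u(s)u(s')$ and
\begin{equation}\label{eq:gamma}
\gamma=\inf_\varphi\frac{\frac12\iint G(s,s')(\varphi(s)-\varphi(s'))^2\,ds\,ds'}{\min_{z\in\mathbb R}\int G(s,s)(\varphi(s)-z)^2\,ds},
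\end{equation}
where $\varphi$ ranges over nonconstant Lipschitz functions on $[0,1]$. Since $G(s,s')\geq G(s,s)G(s',s')$, we have $\gamma\geq\int G(s,s)\,ds>0$.

\begin{theorem}\label{thm:constant}
Suppose that $\E[(p^\circ(1-p^\circ))^{-a}]<\infty$ for all $a\in(0,1)$, which holds if $p^\circ$ has a bounded density. Then, for every $\epsilon\in(0,1)$,
\[
\frac{\tmix(\epsilon)}{N\log N}\longrightarrow\frac{\rho(1-\rho)}{2\gamma}\qquad\text{in probability}.
\]
If $p^\circ$ is Uniform$(0,1)$ and $\rho=1/2$, then $\gamma=1/3$ and the limit is $3/8$.
\end{theorem}

The proof is in Appendix \ref{app:constant}.

\section{Discussion}

For constant $p^\circ$, formula \eqref{eq:gamma} gives $\gamma=1$. At $I=N/2$ we recover the time $(1/8)N\log N$ of \citet{ds}. Uniform probabilities therefore slow the sampler down by a factor of three, asymptotically.

The expression in Theorem \ref{thm:order} requires only sorting the odds and solving one scalar equation, but our universal constants are far too conservative to serve as run lengths. Two questions are not settled here. We do not know whether the window $N\log\log N$ can always be reduced to order $N$, as for equal odds. We also do not characterize cutoff when $V=o(N)$.

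\begin{thebibliography}{99}\small
\bibitem[Bubley and Dyer(1997)]{bd} R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. \emph{FOCS}, 1997.
\bibitem[Caputo(2008)]{caputo} P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. \emph{ALEA}, 4, 2008.
\bibitem[Caputo et al.(2009)]{cdp} P. Caputo, P. Dai Pra and G. Posta. Convex entropy decay via the Bochner--Bakry--Emery approach. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45, 2009.
\bibitem[Caputo et al.(2024)]{cms} P. Caputo, F. M\"unch and J. Salez. Entropy and curvature: beyond the Peres--Tetali conjecture. arXiv:2401.17148, 2024.
\bibitem[Chen et al.(1994)]{cdl} X.-H. Chen, A. P. Dempster and J. S. Liu. Weighted finite population sampling to maximize entropy. \emph{Biometrika}, 81, 1994.
\bibitem[Chen and Peres(2026)]{cp} Y. Chen and Y. Peres. Cutoff for random transpositions on Dyck paths. arXiv:2612.20487, 2026.
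\bibitem[Cryan et al.(2021)]{cgm} M. Cryan, H. Guo and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Ann. Probab.}, 49, 2021.
\bibitem[Darroch(1964)]{darroch} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[Diaconis and Shahshahani(1987)]{ds} P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 18, 1987.
\bibitem[Gaudilli\`ere and Reygner(2011)]{gr} A. Gaudilli\`ere and J. Reygner. Sampling the Fermi statistics and other conditional product measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 2011.
\bibitem[Gon\c{c}alves et al.(2021)]{gjmm} P. Gon\c{c}alves, M. Jara, R. Marinho and O. Menezes. Sharp convergence to equilibrium for the SSEP with reservoirs. arXiv:2110.06353, 2021.
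\bibitem[H\'ajek(1964)]{hajek} J. H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[Heng et al.(2020)]{hjj} J. Heng, P. E. Jacob and N. Ju. A simple Markov chain for independent Bernoulli variables conditioned on their sum. arXiv:2012.03103, 2020.
\bibitem[Hermon and Salez(2023)]{hs} J. Hermon and J. Salez. Modified log-Sobolev inequalities for strong-Rayleigh measures. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem[Jara and Menezes(2018)]{jm} M. Jara and O. Menezes. Non-equilibrium fluctuations of interacting particle systems. arXiv:1810.09526, 2018.
\bibitem[Koltchinskii and Gin\'e(2000)]{kg} V. Koltchinskii and E. Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6, 2000.
\bibitem[Kortchemski et al.(2026)]{kbm} A. Kortchemski, A. Bu\v{s}i\'c and L. Massouli\'e. Macroscopic cutoff for a constrained switch chain. arXiv:2612.19353, 2026.
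\bibitem[Lacoin and Leblond(2011)]{ll} H. Lacoin and R. Leblond. Cutoff phenomenon for the simple exclusion process on the complete graph. \emph{ALEA}, 8, 2011.
\bibitem[Yau(1991)]{yau} H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg--Landau models. \emph{Lett. Math. Phys.}, 22, 1991.
\end{thebibliography}

\appendix

\section{Contraction of the coupling}\label{app:coupling}

\subsection{Preliminary estimates}\label{app:prelim}

\emph{Proof of \eqref{eq:kappa}.} Let $\omega\geq1$ be the rate of the event that both new states lie in $\{x,\tilde x\}$. Given this event, the two chains end at $\tilde x$ with probabilities $q_{ba}/\omega$ and $1-1/\omega$. Maximal coupling therefore gives
\[
\kappa=\kappa_0+\min\{1+q_{ba},\,2\omega-1-q_{ba}\}\geq\kappa_0.
\]
As $N\geq3$, there is a proposal of type (ii) or (iii). If $\tilde x$ accepts it with probability $z$, then both chains accept it with probability at least $q_{ba}z$, and both reject it with probability $1-z$. So $\kappa_0\geq q_{ba}z$ and $\omega\geq2-z$. It follows that $\kappa_0+2\omega-1-q_{ba}\geq1+(2-q_{ba})(1-z)\geq1$. \qed

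\medskip
Put $\alpha=\sum_{i\in H}(1-p_i)$, $\beta=\sum_{j\notin H}p_j$ and $S=\alpha+\beta$. Then $V-1\leq\sum_iv_i\leq S\leq2V$, and $\alpha-\beta=|H|-I$. For heavy $i$ and light $j$,
\begin{equation}\label{eq:odds}
1-p_i\leq1/w_i\leq2(1-p_i),\qquad p_j\leq w_j\leq2p_j.
\end{equation}
By \eqref{eq:norm}, every $x\in\X$ satisfies
\begin{equation}\label{eq:D}
D(x):=\sum_{i\in x}(1-p_i)=\sum_{j\notin x}p_j=\tfrac12\|x-p\|_1\geq\max\{S/2,\,W(x)/4\}.
\end{equation}

The quantity $W$ decreases by $2$ at rate $|H\setminus x|\,|x\setminus H|=(W^2-(\alpha-\beta)^2)/4$. It increases by $2$ at rate
\[
U(x)=\Big(\sum_{i\in x\cap H}1/w_i\Big)\Big(\sum_{j\notin x\cup H}w_j\Big)\leq4\alpha\beta.
\]
The two factors are at least $\alpha-W/2$ and $\beta-W/2$. Since $|\alpha-\beta|\leq W$, both are at least $S/2-W$. Thus
\begin{equation}\label{eq:up}
U(x)\geq S^2/16\qquad\text{if }W(x)\leq S/4.
\end{equation}
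Also $8\alpha\beta+(\alpha-\beta)^2/2\leq2S^2\leq8V^2$. Together with $\E_\pi LW=0$, this gives
\begin{equation}\label{eq:W}
LW\leq8V^2-W^2/2,\qquad \E_\pi W\leq4V.
\end{equation}

\subsection{Proof of Proposition \ref{prop:weight}}

Throughout, $W$ and $D$ are evaluated at the upper state $x$. Let $\psi_0$ equal $0$ on equal pairs, $1$ on favorable pairs and $17/16$ on unfavorable pairs.

\emph{Favorable pairs.} Suppose that $a$ and $b$ are light. Then $q_{bj}\geq p_j$ for all $j$, so $2\kappa\geq1+\kappa_0\geq\sum_{j\notin x}q_{bj}\geq D$. The pair can become unfavorable only through (iii) with $i$ heavy, which has total rate at most $2\alpha$ by \eqref{eq:odds}. Suppose instead that $a$ and $b$ are heavy. Then $q_{ia}\geq1-p_i$ for all $i$, so $2\kappa\geq\sum_{i\in x}q_{ia}\geq D$. The pair can become unfavorable only through (ii) with $j$ light, at total rate at most $2\beta$. In both cases \eqref{eq:D} gives $\kappa\geq\max(S/4,W/8)$, and $\widehat L\psi_0\leq-\kappa+S/8\leq-\kappa/2$.

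\emph{Unfavorable pairs.} Each heavy $j\in A_0$ and each light $i\in A_1$ makes the pair meet or become favorable at rate $1$. There are exactly $W$ such indices, so $\widehat L\psi_0\leq-\kappa-W/16$.

Every adjacent pair therefore satisfies $\widehat L\psi_0\leq-\kappa/4-W/32$.

\emph{Small values of $W$.} Let $g=(1-W/(S+2))_+$. A downward jump of $W$ raises $g$ by at most $2/(S+2)$, and only if $W<S+4$. Its rate is at most $W^2/4$. Using \eqref{eq:up} for upward jumps, we get
\[
Lg\leq W-\frac{S^2}{8(S+2)}\mathbf 1(W\leq S/4).
\]
Let $\psi_1$ equal $g(x)$ on adjacent pairs and $0$ on equal pairs. After a step, $\psi_1$ is at most the value of $g$ for the chain that started at $x$, unless the two chains exchange their states. Exchanges have rate at most $1$, so $\widehat L\psi_1\leq Lg+1$.

Set $\psi=\psi_0+\psi_1/64$. We use $\kappa\geq1$, $S^2/(S+2)\geq S-2$ and $S\geq V-1$, and distinguish whether $W\leq S/4$. This yields
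\[
\widehat L\psi\leq-\frac\kappa5-\frac W{64}-\frac{S-2}{512}\mathbf 1(W\leq S/4)
\leq-\frac\kappa5-\frac{V-3}{512}\leq-\frac{\kappa+V}{512}.
\]
Since $1\leq\psi\leq2$ on adjacent pairs, both claims follow. \qed

\subsection{Proof of Proposition \ref{prop:refined}}

Let $K=\lceil S/4\rceil$, which lies in $[V/5,V]$. Put $\eta=c_0/128$ and $c_1=c_0\eta$, and define
\[
\lambda_j=\frac{c_1V}{\min(p_j,\eta)},\qquad e_j(t)=e^{-\lambda_jt/M},\qquad
\phi_b(t)=\frac1K\sum_{j=1}^Ke_{\min(j,b)}(t).
\]
Then $\phi_b(t)$ is nonincreasing in $b$ and constant for $b\geq K$. We view $\phi(t)$ as a function of the pair. With $k=\min(b,K)$, we claim that for each fixed $t$,
\begin{equation}\label{eq:super}
\widehat L(\psi\phi)\leq-\lambda_k\psi\phi_b.
\end{equation}
A given index replaces $b$ at rate at most $1$, so
\[
\widehat L(\psi\phi)\leq\phi_b\widehat L\psi+2\sum_{i<k}(\phi_i-\phi_b).
\]
If $p_k\geq\eta$, the sum vanishes and $\lambda_k=c_0V$. Then \eqref{eq:super} follows from Proposition \ref{prop:weight}.

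Suppose that $p_k<\eta$. For $i<k$, a termwise comparison gives $\phi_i-\phi_b\leq e_i$. Also $\sum_{i<k}e_i\leq K\phi_b$. Hence
\[
\widehat L(\psi\phi)\leq-(c_0\kappa-2K)\psi\phi_b.
\]
For $j\geq k$ we have $q_{bj}\geq w_j/w_k\geq p_j/(2p_k)$. Since $k-1\leq S/4$, \eqref{eq:D} gives
\[
2\kappa\geq\sum_{j\notin x}q_{bj}\geq\frac{D-(k-1)}{2p_k}\geq\frac S{8p_k}.
\]
Here $S\geq1$: either $K\geq2$, or $k=1$, in which case $H$ is empty and $S=I$. Thus $V\leq2S$ and $\kappa\geq V/(32p_k)$. By the choice of $\eta$, we have $2K\leq c_0V/(64p_k)$. So $c_0\kappa-2K\geq c_0V/(64p_k)\geq\lambda_k$, which proves \eqref{eq:super}.

Finally, $\phi_b(t+1)\geq(1-\lambda_k/M)\phi_b(t)$. So \eqref{eq:super} implies $\widehat P(\psi\phi(t))\leq\psi\phi(t+1)$. As $\phi(0)=1$, induction gives $\widehat P^t\psi\leq2\phi_b(t)$. The proposition follows since $\lambda_j\geq c_1V/p_j$. \qed

\section{Order of the mixing time}\label{app:order}

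\subsection{Upper bound in Theorem \ref{thm:order}}

Let $(x^{(t)})$ be the chain from any initial state, and let $y_t=\E W(x^{(t)})$. While $y_t>6V$, \eqref{eq:W} and Jensen's inequality give $y_{t+1}\leq y_t-y_t^2/(4M)$. Hence $1/y_{t+1}\geq1/y_t+1/(4M)$, and there is $t_0\leq\lceil M/V\rceil$ with $y_{t_0}\leq6V$. If $p_1\leq1/2$, then $W=S\leq2V$ identically and we take $t_0=0$. In either case $t_0\leq4Mp_1/V$.

Draw $Y\sim\pi$ independently, and join $x^{(t_0)}$ to $Y$ by $r=|x^{(t_0)}\setminus Y|$ swaps with disjoint indices. Since $2r\leq W(x^{(t_0)})+W(Y)$, we have $\E r\leq5V\leq25K$.

Let $B_b$ be the bound in Proposition \ref{prop:refined}. It is nonincreasing in $b$ and constant for $b\geq K$. The pairs along the path have distinct indices $b$, so their bounds sum to at most $\sum_{b\leq K}B_b+rB_K\leq(1+r/K)\sum_{b\leq K}B_b$. Therefore
\[
d_x(t_0+t)\leq26\sum_{b\leq K}B_b\leq104\sum_{j\leq K}\exp\Big(-\frac{c_1Vt}{Mp_j}\Big).
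\]
If $t\geq(5M/c_1V)\max_{k\leq V}p_k\log(k/\epsilon)$ and $\epsilon\leq1/4$, this is at most $104\sum_j(\epsilon/j)^5\leq\epsilon$. Rounding $t$ costs only a constant factor, because $Mp_1/V\geq(N-I)I/N\geq1/2$. \qed

\subsection{Lower bound in Theorem \ref{thm:order}}

Fix $k\leq V$. We show that $\tmix\geq c(M/V)p_k\log(1+k)$. If $k\leq|H|$ we may replace $k$ by $\min(|H|,V)$, at the cost of a factor $2$. Set $\ell=|H|$ if $k\leq|H|\leq3N/4$, and $\ell=k$ otherwise. Let $h(x)=|x\cap[\ell]|$ and $r=\lceil k/4\rceil$.

\emph{Stationary fluctuations.} Two distinct coordinates are negatively correlated under $\pi$. This amounts to Newton's inequality $\sigma_{I-2}\sigma_I\leq\sigma_{I-1}^2$ for the elementary symmetric polynomials of the other odds. Hence $\mathrm{Var}_\pi h\leq\E_\pi(\ell-h)$. This is at most $\ell$, and at most $4V$ if $\ell=|H|$, by \eqref{eq:W}. In all cases $\mathrm{Var}_\pi h\leq4k\leq16r$.

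\emph{A perturbed chain.} We work with the lazy kernel $(\mathrm{Id}+P)/2$. Couple adjacent states by giving each move in (i)--(iv) probability equal to its rate divided by $2M$, with the two moves in (iv) on disjoint events. The probabilities sum to at most $(M+1)/(2M)\leq1$. Under this coupling the upper chain remains upper until the chains meet.

The range of $h$ is an integer interval of length $\min(\ell,N-\ell,I)\geq k/2$. So from any state, $h$ can be moved by $r$ in at least one direction. Let $z_0\sim\pi$. Choose a direction for which the event $\mathcal G$ that this is possible from $z_0$ has probability at least $1/2$. On $\mathcal G$, construct $z_1,\ldots,z_r$ by successive swaps that move $h$ in that direction. Outside $\mathcal G$, set all $z_i=z_0$. Now update this path with the lazy coupling.

Call an adjacent pair \emph{split} if $b\leq\ell<a$. All pairs of the path have the same orientation. So $h(z_r^{(t)})-h(z_0^{(t)})$ has a fixed sign, and its absolute value $Z_t$ is the number of split pairs.

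\emph{Lifetime of split pairs.} By inspection of (ii)--(iv), a split pair with upper state $x$ ceases to be split at rate at most
\[
2+\sum_{j>\ell}q_{\ell j}+\sum_{i\leq\ell}q_{i,\ell+1}+|x\triangle[\ell]|,
\]
and also at rate at most $N$. There are three cases.
\begin{itemize}
\item If $k\leq|H|\leq3N/4$, the first bound is at most $2+2S+W(x)$, by \eqref{eq:odds}.
\item If $k>|H|$, it is at most $2+2S/p_k+2k+W(x)$.
\item If $|H|>3N/4$, then $N\leq4(|H|-I)\leq4\alpha\leq8V$.
\end{itemize}
Since $W(z_i)\leq W(z_0)+2r$, the rate is at most $R=10V/p_k+W(z_0)$ for every split pair of the path. Stationarity of $z_0$ gives $\E R\leq14V/p_k$ at all times.

Given the current path, $Z$ decreases with probability at most $ZR/(2M)$. It decreases by at most $2$, since each endpoint makes at most one swap. Such a decrease lowers $\log(Z+2)$ by at most $2/Z$. Consequently
\[
\E\Big[\mathbf 1_{\mathcal G}\log\frac{r+2}{Z_t+2}\Big]\leq\frac{14Vt}{Mp_k}.
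\]
The logarithm is nonnegative. If $Z_t<\sqrt r$, it is at least a universal multiple of $\log(1+k)$; for $r=1$, note that this forces $Z_t=0$. By Markov's inequality there is a universal $c'>0$ such that
\begin{equation}\label{eq:survive}
\mathbb P(Z_t\geq\sqrt r)\geq1/4\qquad\text{for all }t\leq c'(M/V)p_k\log(1+k).
\end{equation}

\emph{Conclusion.} Let $f$ be $(h-\E_\pi h)/\sqrt r$ truncated to $[-13,13]$. Chebyshev's inequality gives $\pi(|f|>12)\leq1/9$. The difference $f(z_r^{(t)})-f(z_0^{(t)})$ has a fixed sign. For $t$ as in \eqref{eq:survive}, its absolute value is at least $1$ with probability at least $1/4-1/9>1/8$. The worst-case distance of the lazy chain is then at least $1/(8\cdot26)=1/208$.

On the other hand, the lazy chain at time $100\,\tmix$ has made a Binomial$(100\,\tmix,1/2)$ number of steps of $P$. We have $\tmix\geq1$, and $d_x(9\,\tmix)\leq2^{-9}$ by submultiplicativity. By Hoeffding's inequality, the lazy distance at that time is at most $2^{-9}+e^{-33}<1/208$. Hence $100\,\tmix>c'(M/V)p_k\log(1+k)$. \qed

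\subsection{Proof of Corollary \ref{cor:small}}

Let $n=\lceil3N/4\rceil$. The sorted raw probabilities can be written as $1-\Gamma_k/\Gamma_{N+1}$, where the $\Gamma_k$ are partial sums of independent standard exponentials. By the strong law, with probability at least $1-\eta$ the raw odds are within a constant factor of $N/k$ for all $k\leq n$. We work on this event.

For each $I$ there is $y>0$ such that the normalized odds satisfy $w_k\asymp y/k$ for $k\leq n$. Since $p_n\leq I/n\leq2/3$, we have $y=O(N)$. Put $z=N/(1+y)$. Then
\[
I\asymp\sum_{k\leq n}\frac y{y+k}\asymp y\log(2+z),\qquad
\sum_{k\leq n}v_k\asymp\sum_{k\leq n}\frac{yk}{(y+k)^2}\asymp y\log(2+z).
\]
Hence $V\asymp I$. Also $1+y\lesssim I\lesssim(1+y)\log(2+z)$, that is, $z/\log(2+z)\lesssim N/I\lesssim z$. As $N/I\geq2$, this gives $\log(2+z)\asymp\log(N/I)$, and so $y\asymp I/\log(N/I)$. Finally,
\[
\max_{k\leq V}\frac y{y+k}\log(1+k)\asymp\log(1+y).
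\]
The upper bound holds because $\log(1+k)/k$ decreases, and the lower bound follows by taking $k=\min(V,\lceil y\rceil)$. Theorem \ref{thm:order} completes the proof. \qed

\section{Cutoff}\label{app:cutoff}

In this appendix Assumption \ref{ass} holds, $N$ is large, and $c,C$ depend only on $\delta$. In particular $I\geq V\geq\delta N$ and $\delta N^2/2\leq M\leq N^2/4$. We write $\bar z=1-z$. Proposition \ref{prop:weight} and path coupling give, for any two initial states, a coupling such that
\begin{equation}\label{eq:contract}
\|x^{(s)}-\tilde x^{(s)}\|_1\leq\|x-\tilde x\|_1\ \text{ a.s.},\qquad
\E\|x^{(s)}-\tilde x^{(s)}\|_1\leq2e^{-cs/N}\|x-\tilde x\|_1.
\end{equation}

\subsection{Proof of Proposition \ref{prop:product}}

Write $\mu_t=P^t(x,\cdot)$ and $\tau=\tau(t)=\min(1,t/N)$.

\emph{Step 1: covariances.} We show that
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(x_i^{(t)},x_j^{(t)})|\leq C\tau/N\qquad\text{for }i\neq j.
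\end{equation}
Let $f_i^s(y)$ be the mean of coordinate $i$ after $s$ steps from $y$. Take adjacent $y,\tilde y$ with discrepancies $a,b$. Then $|f_i^s(y)-f_i^s(\tilde y)|$ is at most the probability that $i$ is a discrepancy after $s$ coupled steps. In one step, $i$ becomes a discrepancy with probability at most $1/M$. For $i\notin\{a,b\}$, sum over the first time this happens, and apply Proposition \ref{prop:weight} before and after it. This gives the bound $4sM^{-1}e^{-c_0V(s-1)/M}$. Thus, for every $i$,
\[
|f_i^s(y)-f_i^s(\tilde y)|\leq Ce^{-cs/N}\big(\mathbf 1(i\in\{a,b\})+1/N\big).
\]
A proposal involves $i$ with probability at most $1/I$, and involves both $i$ and $j$ with probability at most $1/M$. So the covariance of $f_i^s$ and $f_j^s$ under $P(y,\cdot)$ is at most $Ce^{-cs/N}/N^2$ in absolute value. By orthogonality of martingale increments, the covariance in \eqref{eq:cov} is the sum over $s<t$ of these one-step covariances, averaged over $y\sim\mu_{t-s-1}$. This proves \eqref{eq:cov}.

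\emph{Step 2: means.} The map $\Phi$ preserves $[0,1]^N$ and the sum of the coordinates. Its off-diagonal derivatives $(q_{ij}\bar m_j+q_{ji}m_j)/M$ are nonnegative, and its diagonal derivatives are at least $1-N/M\geq0$. The Jacobian is therefore column-stochastic, so $\Phi$ does not increase $\ell^1$ distances. The exact means satisfy
\begin{equation}\label{eq:means}
m_j(t+1)=m_j(t)+\frac1M\sum_{i\neq j}\E\big[q_{ij}x_i^{(t)}\bar x_j^{(t)}-q_{ji}x_j^{(t)}\bar x_i^{(t)}\big].
\end{equation}
By \eqref{eq:cov}, $\|m(t+1)-\Phi(m(t))\|_1\leq C/N$. The first claim of the proposition follows.

\emph{Step 3: lower bounds on the marginals.} Define
\[
F_i^-(t)=\frac1N\sum_jq_{ij}\bar m_j(t),\qquad F_j^+(t)=\frac1N\sum_iq_{ij}m_i(t).
\]
Use $\bar x_j-\bar x_i\leq x_i\bar x_j\leq\bar x_j$ in \eqref{eq:means} to get
\[
\Big(1-\frac{2N}M\Big)\bar m_i(t)+\frac NMF_i^-(t)\leq\bar m_i(t+1)\leq\bar m_i(t)+\frac NMF_i^-(t).
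\]
Since $q_{ij}q_{jk}\leq q_{ik}$, we have $q_{ij}F_j^-\leq F_i^-$. The upper bound then gives $F_i^-(t+1)\leq(1+N/M)F_i^-(t)$. Iterating the lower bound over the last $\min(t,N)$ steps yields $\bar m_i(t)\geq c\tau F_i^-(t)$.

Moreover $q_{ij}\geq\min(1,1/w_i)p_j$, so \eqref{eq:D} gives $F_i^-\geq(\delta/2)\min(1,1/w_i)$. The same argument applies with zeros and ones exchanged. At time $t$ we therefore have
\begin{equation}\label{eq:marg}
\bar m_i\geq c\tau\max\{F_i^-,\min(1,1/w_i)\},\qquad m_j\geq c\tau\max\{F_j^+,\min(1,w_j)\}.
\end{equation}

\emph{Step 4: entropy.} Let $J_t=\KL(\mu_t|\nu_{m(t)})$. At $t=1$ every mean is within $C/N$ of $0$ or $1$. Since $J_1$ is at most the sum of the marginal entropies, $J_1\leq C\log N$.

Fix $t\geq1$, put $m=m(t)$, and let $\nu$ be the unnormalized restriction of $\nu_m$ to $\X$. It is positive by \eqref{eq:marg}. Among product measures, $\nu_{m(t+1)}$ minimizes $\KL(\mu_{t+1}|\cdot)$. The data processing inequality and $\log z\leq z-1$ then give a discrete form of Yau's inequality:
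\[
J_{t+1}\leq\KL(\mu_tP|\nu P)+\E_{\mu_{t+1}}\log\frac{\nu P}\nu\leq J_t+\E_{\mu_{t+1}}\Big[\frac{\nu P}\nu-1\Big].
\]
Counting the moves into and out of a state $y$, we find
\[
\frac{\nu P}\nu(y)-1=\frac1M\sum_{i\neq j}\bar y_iy_j(a_{ij}-q_{ji}),\qquad a_{ij}=q_{ij}\frac{m_i\bar m_j}{\bar m_im_j}.
\]
If $\bar y_iy_j$ is replaced by $\bar m_im_j$, the sum vanishes by antisymmetry. Each mean moves by at most $C/N$ in one step, and $\tau\geq1/N$. So \eqref{eq:cov} gives
\[
|\E_{\mu_{t+1}}[\bar y_iy_j]-\bar m_im_j|\leq\frac CN(\bar m_i+m_j+\tau).
\]
By \eqref{eq:marg},
\[
\sum_{i,j}\bar m_ia_{ij}\leq\sum_j\frac{NF_j^+}{m_j}\leq\frac{CN^2}\tau,\qquad
\sum_{i,j}m_ja_{ij}\leq\sum_i\frac{NF_i^-}{\bar m_i}\leq\frac{CN^2}\tau.
\]
The sum of the terms $\tau a_{ij}$ obeys the same bound. Indeed, if $w_i\leq1$ then $\tau\leq C\bar m_i$, and if $w_j\geq1$ then $\tau\leq Cm_j$. In the remaining case $q_{ij}=w_j/w_i\leq C\bar m_im_j/\tau^2$, so $\tau a_{ij}\leq C/\tau$.

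It follows that $J_{t+1}-J_t\leq C/(N\tau)=C/\min(t,N)$. Summing over time proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:cutoff}}

We use two known results.
\begin{itemize}
\item If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \citep{darroch}. Hence $\nu_p(\X)\geq1/(N+1)$.
\item Let $Q$ be an irreducible kernel on a finite metric space, reversible for $\pi$. Suppose that any two of its rows admit a coupling that almost surely does not increase the distance, and that multiplies it by at most $\lambda$ in expectation. Then $\KL(\mu Q|\pi)\leq\lambda\KL(\mu|\pi)$ for all $\mu$ \citep[Theorem 1]{cms}.
\end{itemize}
By \eqref{eq:contract}, the second result applies to $Q=P^s$ with $\lambda=2e^{-cs/N}$.

Let $R=\log^2N$ and $t=O(N\log N)$, and write $m=m(t)$. The triangle inequality and Proposition \ref{prop:product} give
\begin{equation}\label{eq:hell}
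\big|\sqrt{\Delta(m)}-\sqrt{\Delta(\Phi^t(x))}\big|\leq\sqrt{2\|m-\Phi^t(x)\|_1}=O(\sqrt{\log N}).
\end{equation}

\emph{Lower bound.} Suppose that $\Delta(\Phi^t(x))>R$, so that $\Delta(m)\geq R/2$. The set $B=\{y:\nu_m(y)>\nu_p(y)\}$ satisfies
\[
\nu_p(B)+\nu_m(B^c)\leq\sum_y\sqrt{\nu_m(y)\nu_p(y)}\leq e^{-\Delta(m)/2}\leq e^{-R/4}.
\]
Thus $\pi(B)\leq(N+1)e^{-R/4}$. Data processing gives $\mu_t(B^c)R/4\leq J_t+\log2=O(\log N)$. We have shown that, for $t=O(N\log N)$,
\begin{equation}\label{eq:far}
\Delta(\Phi^t(x))>R\quad\Longrightarrow\quad d_x(t)\geq1-O(1/\log N).
\end{equation}
Theorem \ref{thm:order} gives $\tmix\leq CN\log N$. Applying \eqref{eq:far} at $t=\tmix$ shows that $T(x)\leq\tmix$. So \eqref{eq:far} covers every $t<T(x)$.

\emph{Upper bound.} Take $t=T(x)$, so that $\Delta(m)\leq2R$ by \eqref{eq:hell}, and let $X\sim\mu_t$. Extreme odds can make $\KL(\mu_t|\pi)$ arbitrarily large, so we first modify a few coordinates.

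Let $\mathcal F=\{i:v_i<1/N\}$ and $z_i=\mathbf 1(i\in H)$. Then $|z_i-p_i|\leq2/N$ on $\mathcal F$. Define $X'\in\X$ by resetting the coordinates in $\mathcal F$ to $z_i$, and restoring the sum with as few flips outside $\mathcal F$ as possible. This can be done, because $I-\sum_{\mathcal F}z_i$ is within $2$ of $\sum_{\mathcal F^c}p_i$, while $\sum_{\mathcal F^c}p_i$ and $\sum_{\mathcal F^c}\bar p_i$ are both at least $\delta N-1$.

Let $\Delta_i$ be the $i$th term of $\Delta(m)$. For $i\in\mathcal F$ we have $\mathbb P(X_i\neq z_i)\leq2\Delta_i+4/N$. Hence $\E\|X-X'\|_1\leq CR$.

Write $\mathrm{Ent}$ for Shannon entropy and $\mu'$ for the law of $X'$. By subadditivity and concavity, the set of modified coordinates has entropy at most $CR\log N$. Thus
\[
\mathrm{Ent}(X')\geq\mathrm{Ent}(X)-CR\log N\geq\sum_{i\notin\mathcal F}\mathrm{Ent}(X_i)-J_t-CR\log N.
\]
Outside $\mathcal F$, both $p_i$ and $\bar p_i$ are at least $1/N$. A flip there changes $\log\nu_p$ by at most $\log N$. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, we get
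\[
-\E\log\nu_p(X')\leq4+\sum_{i\notin\mathcal F}\big[\mathrm{Ent}(X_i)+\mathrm{kl}(m_i|p_i)\big]+CR\log N.
\]
For $0\leq z\leq N$ we have $z\log z-z+1\leq C(\sqrt z-1)^2\log N$. So $\mathrm{kl}(m_i|p_i)\leq C\Delta_i\log N$ for $i\notin\mathcal F$. Since $\pi\geq\nu_p$ on $\X$, subtracting the two displays gives $\KL(\mu'|\pi)\leq C\log^3N$.

Now \eqref{eq:contract}, entropy contraction and Pinsker's inequality give
\[
d_x(t+s)\leq\|\mu_tP^s-\mu'P^s\|_{\mathrm{TV}}+\|\mu'P^s-\pi\|_{\mathrm{TV}}
\leq Ce^{-cs/N}\log^2N+\big(Ce^{-cs/N}\log^3N\big)^{1/2}.
\]
This is at most $1/\log N$ once $s$ is a large enough multiple of $N\log\log N$.

We now have $T\leq\tmix\leq T+CN\log\log N$. So $T\asymp N\log N$ by \eqref{eq:dense}. \qed

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

Limits and $o(1)$ terms in this appendix are in probability. Generate the raw probabilities by applying the quantile function of $p^\circ$ to independent uniform variables, sorted as $s_1\geq\cdots\geq s_N$. By the law of large numbers and monotonicity, the factor that normalizes the odds tends to $\theta$. Hence
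\begin{equation}\label{eq:tilt}
p_i=(1+o(1))u(s_i),\qquad 1-p_i=(1+o(1))(1-u(s_i)),\qquad\text{uniformly in }i.
\end{equation}
In particular, Assumption \ref{ass} holds for some fixed $\delta$ with probability tending to one. For every $a\in(0,1)$, the moment condition gives $(\sum_i1/v_i)^a\leq\sum_iv_i^{-a}=O(N)$ in probability. Thus $\sum_i1/v_i=N^{1+o(1)}$.

\subsection{Linearization}

Equip $\mathbb R^N$ with $\langle f,g\rangle=\sum_jv_jf_jg_j$ and the associated norm, and call $f$ centered if $\langle f,1\rangle=0$. Put $G_{ij}=\min(p_i,p_j)-p_ip_j$ and
\[
(\mathcal Af)_j=\frac1{Nv_j}\sum_iG_{ij}(f_j-f_i),\qquad Q=\mathrm{Id}-\frac NM\mathcal A.
\]
The operator $\mathcal A$ is self-adjoint, with spectrum in $[0,2]$ because $0\leq G_{ij}\leq v_j$. Let $\gamma_N$ be its smallest eigenvalue on centered vectors. For large $N$, $Q$ is positive definite, and its norm on centered vectors is $\lambda=1-N\gamma_N/M\geq1/2$.

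Take $m\in[0,1]^N$ with sum $I$. Write $y(t)=\Phi^t(m)-p$ and $f_j(t)=y_j(t)/v_j$, so that $f(t)$ is centered. One checks that $v_i(q_{ij}\bar p_j+q_{ji}p_j)=G_{ij}$. Expanding $\Phi$ around $p$ then gives the exact identity
\[
f_j(t+1)=(Qf(t))_j+\frac{f_j(t)}M\sum_i(q_{ji}-q_{ij})y_i(t).
\]
Consequently
\begin{equation}\label{eq:lin}
\|f(t+1)-Qf(t)\|\leq\frac{\|y(t)\|_1}M\|f(t)\|,\qquad
\|f(t)\|\leq\lambda^t\|f(0)\|\exp\Big(\frac2M\sum_{n<t}\|y(n)\|_1\Big).
\end{equation}

\subsection{Convergence of $\gamma_N$ to $\gamma$}

We use a standard approximation argument, in the spirit of \citet{kg}. The eigenvalue $\gamma_N$ is the minimum of the discrete version of the quotient \eqref{eq:gamma}. By \eqref{eq:tilt}, replacing $p_i$ by $u(s_i)$ changes that quotient by a factor $1+o(1)$, so we make this replacement. Let $v(s)=G(s,s)$, and define the bounded functions
\[
\Lambda(s)=\int\frac{G(s,s')}{v(s)}\,ds',\qquad
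\Sigma(s,s')=\frac{3\sqrt{v(s)v(s')}}{\int v}-\frac{G(s,s')}{\sqrt{v(s)v(s')}}.
\]
Consider the operator on $L^2(0,1)$ given by multiplication by $\Lambda$ plus integration against $\Sigma$. The substitution $\varphi\mapsto\sqrt v\,\varphi$ shows that the bottom of its spectrum is $\gamma$. Here the first term of $\Sigma$ moves the trivial eigenvalue from $0$ to $3$.

In the same way, $\gamma_N$ is within $o(1)$ of the smallest eigenvalue of the matrix
\[
\mathrm{diag}(\Lambda(s_i))+N^{-1}\big(\Sigma(s_i,s_j)\big)_{i,j}.
\]
For this we use that $N^{-1}\sum_jG(s_i,s_j)/v(s_i)-\Lambda(s_i)\to0$ uniformly in $i$, by Hoeffding's inequality and a union bound applied before sorting.

Suppose first that $\Lambda$ and $\Sigma$ are step functions for a finite partition into sets of positive measure. The operator and the matrix both act on functions with zero mean in each cell as multiplication by $\Lambda$. On cellwise constant functions they act by matrices of fixed size, which converge to each other by the law of large numbers. So the bottoms of the spectra converge.

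In general, approximate $\Lambda$ in $L^\infty$ and $\Sigma$ in $L^2$ by such step functions, keeping $\Sigma$ symmetric. The operator norm of the error in $\Sigma$ is at most its Hilbert--Schmidt norm. For the matrix, this norm converges to the $L^2$ error, by the law of large numbers for bounded $U$-statistics. Letting the errors tend to zero proves $\gamma_N\to\gamma$.

For a constant $b>0$ and $t=\lfloor b(M/N)\log N\rfloor$, we therefore have $\lambda^t=N^{-b\gamma+o(1)}$. Note that $M/N\sim\rho(1-\rho)N$.

\subsection{Upper bound}

Let $m^\pi$ be the mean of $\pi$. Since $\nu_p$ is a product measure,
\[
\sum_i\mathrm{kl}(m_i^\pi|p_i)\leq\KL(\pi|\nu_p)=-\log\nu_p(\X)\leq\log(N+1).
\]
The Pinsker and Cauchy--Schwarz inequalities give $\|m^\pi-p\|_1\leq\sqrt{N\log(N+1)}$.

Start the recursion from $x\in\X$. By Proposition \ref{prop:product} and \eqref{eq:contract},
\[
\|y(n)\|_1\leq Cn/N+2Ne^{-cn/N}+\sqrt{N\log(N+1)}.
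\]
So the exponential in \eqref{eq:lin} is bounded for $t=O(N\log N)$. Also $\Delta(p+y)\leq\sum_jy_j^2/v_j$ and $\|f(0)\|^2\leq\sum_j1/v_j$. Uniformly in $x$,
\[
\Delta(\Phi^t(x))\leq\|f(t)\|^2\leq N^{1-2b\gamma+o(1)}.
\]
For $b>1/(2\gamma)$ this gives $T\leq t$. Theorem \ref{thm:cutoff} then yields the upper bound.

\subsection{Lower bound}

\emph{Monotonicity.} For $m\in[0,1]^N$ with sum $I$, use the partial sums $h_\ell=\sum_{i\leq\ell}m_i$ as coordinates. Then
\[
h_\ell(\Phi(m))=h_\ell+\frac1M\big[(\ell-h_\ell)(I-h_\ell)-A_\ell B_\ell\big],\qquad
A_\ell=\sum_{i\leq\ell}\frac{m_i}{w_i},\quad B_\ell=\sum_{j>\ell}\bar m_jw_j.
\]
Because the odds are sorted, $A_\ell$ and $B_\ell$ are nonincreasing in each $h_k$ with $k\neq\ell$. The derivative of $h_\ell(\Phi(m))$ in $h_\ell$ is
\[
1-\frac1M\big[(\ell-h_\ell)+(I-h_\ell)+B_\ell/w_\ell+A_\ell w_{\ell+1}\big]\geq1-\frac{2N}M\geq0.
\]
The domain is convex, so $\Phi$ preserves the coordinatewise order of partial sums. In this order every trajectory lies between those started from $x^-=\{N-I+1,\ldots,N\}$ and $x^+=[I]$.

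\emph{A slow trajectory.} Fix $b<1/(2\gamma)$, and take $\eta>0$ so small that $\eta'=1/2-b\gamma-3b\eta$ is positive. Choose a Lipschitz $\varphi$ with $|\varphi|\leq1/2$ whose quotient in \eqref{eq:gamma} is below $\gamma+\eta$. Let $g$ be the vector $(\varphi(s_j))_j$ after centering. Then $|g_j|\leq1$ and $\sum_j|g_{j+1}-g_j|=O(1)$. With probability tending to one, $\|g\|^2\asymp N$ and $\langle g,\mathcal Ag\rangle\leq(\gamma+\eta)\|g\|^2$.

Start the recursion from $m_j=p_j+\sigma v_jg_j$, with $\sigma=N^{-2b\eta}$. Since $\Phi$ does not increase $\ell^1$ distances, $\|y(n)\|_1\leq\sigma N$ for all $n$. By \eqref{eq:lin}, $\|f(n)\|\leq2\sigma\lambda^n\|g\|$ for $n\leq t$. The one-step errors in \eqref{eq:lin} are centered, so summing them gives
\[
\|f(t)-\sigma Q^tg\|\leq\sum_{n<t}\lambda^{t-1-n}\frac{\sigma N}M\,2\sigma\lambda^n\|g\|\leq\sigma^2N^{-b\gamma+o(1)}\|g\|.
\]
Jensen's inequality for the spectral measure of $g$ gives $\langle g,Q^tg\rangle\geq N^{-b(\gamma+\eta)+o(1)}\|g\|^2$. Therefore
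\[
\sum_jg_jy_j(t)=\langle g,f(t)\rangle\geq N^{1/2+\eta'+o(1)}.
\]
By summation by parts, some partial sum of $y(t)$ has absolute value at least $N^{1/2+\eta'+o(1)}$. By monotonicity, the same holds for $\Phi^t(x)-p$ with $x=x^+$ or $x=x^-$. For this $x$,
\[
\Delta(\Phi^t(x))\geq\frac{\|\Phi^t(x)-p\|_1^2}{4N}\geq N^{2\eta'+o(1)}.
\]
Now \eqref{eq:far} gives $d_x(t)\to1$, which proves the lower bound.

\subsection{Uniform probabilities}

If $p^\circ$ is uniform and $\rho=1/2$, then $\theta=1$ and $u(s)=s$. So $G$ is the Green function of $-d^2/ds^2$ on $[0,1]$ with zero boundary values, $v(s)=s(1-s)$, and $\Lambda=1/2$. The operator on $L^2(v\,ds)$ associated with \eqref{eq:gamma} is
\[
\varphi\longmapsto\frac\varphi2-\frac1v\int G(\cdot,s')\varphi(s')\,ds'.
\]
For $k\geq1$, let $\varphi_k(s)=\mathcal P_k'(2s-1)$, where $\mathcal P_k$ is the Legendre polynomial of degree $k$. Differentiating Legendre's equation gives $(v\varphi_k)''=-k(k+1)\varphi_k$. Hence $\varphi_k$ is an eigenfunction with eigenvalue $1/2-1/(k(k+1))$.

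The $\varphi_k$ span the polynomials, which are dense, and $\varphi_1$ is constant. Thus $\gamma=1/2-1/6=1/3$, and $\rho(1-\rho)/(2\gamma)=3/8$. \qed

\end{document}
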